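# Surfaces of Rough Centers and Cube-Root Newton Complexity of Block-Structured Convex Programs at Moderate Accuracy

Claude

*Autonomous unpublished manuscript*

We give a surface-following method which solves a convex program to relative accuracy $\varepsilon$, from a non-centered and possibly infeasible start, in $(\vartheta a/\varepsilon)^{1/3}$ Newton steps, up to logarithmic factors. Here $\vartheta$ is the barrier parameter and $a$ is the asymmetry of the bounded domain with respect to the starting point. The domain must be given by linear matrix inequalities of any size and by constraints with self-concordant barriers of bounded parameter. Computations within a single constraint are assumed exact and are not counted. When $a/\varepsilon\le\vartheta^s$ with $s<1/2$, the bound is smaller than the usual $\sqrt\vartheta$ by a power of $\vartheta$; at high accuracy it is not an improvement. For $\ell_\infty$ regression with $m$ rows, it replaces $m^{1/3}\varepsilon^{-2/3}$ linear systems with $(m/\varepsilon)^{1/3}$, again up to logarithms.

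Key words: Convex optimization, interior point methods, method of analytic centers, infeasible start, acceleration, semidefinite programming, Chebyshev approximation

## 1 Introduction

Consider the convex program

$$\textit{minimize}\ \ c^Tx\quad\textit{s.t.}\quad x\in G,\ \ f^Tx\le0. \tag{1}$$

The set $G\subset\mathbf R^n$ is convex and compact and is equipped with a $\vartheta$-self-concordant barrier $F$. A point $\widehat x\in\operatorname{int}G$ is given, and $f^*\equiv\min_Gf^Tx\ge0$. The case $f=0$ is that of a feasible start; otherwise $\widehat x$ is infeasible.

Let $c^*$ be the optimal value, and let $\mathrm V_G(e)=\max_Ge^Tx-\min_Ge^Tx$. A point $x\in G$ is an *$\varepsilon$-solution* if $c^Tx-c^*\le\varepsilon\mathrm V_G(c)$ and $f^Tx\le\varepsilon\mathrm V_G(f)$. The *asymmetry coefficient* $a=[G:\widehat x]$ is the least $a\ge1$ such that

$$\widehat x-(y-\widehat x)/a\in G\quad\text{for all }y\in G. \tag{2}$$

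Nesterov and Nemirovski (1998, Theorem 5.1) solve (1) by tracing a three-parameter surface of analytic centers. They obtain an $\varepsilon$-solution in

$$O(1)\sqrt\vartheta\,\ln(2\vartheta a/\varepsilon) \tag{3}$$

Newton steps, and they detect infeasibility within the same bound with $\varepsilon$ replaced by $\varepsilon_*=f^*/(\mathrm V_G(f)+f^*)$. Throughout, $O(1)$ stands for an absolute constant and $\widetilde O$ hides logarithmic factors.

Later infeasible-start methods, such as that of Karimi and Tunçel (2020), have the same square root. Lee and Sidford (2019) for polytopes, and Song and Zhang (2026) for linear matrix inequalities, reduce $\vartheta$ to $\widetilde O(n)$ and keep the exponent $1/2$. Allamigeon et al. (2025) bound the work in Linear Programming by a measure of the shape of the central path. Interior point methods with exponent $1/3$ exist for special problems, such as flows with small capacities (Kathuria et al. (2020)) and problems with M-matrices (Vladu (2025)).

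The work closest to ours concerns $\ell_\infty$ regression with $m$ rows. Christiano et al. (2011), for flows, and Chin et al. (2013) showed that $\widetilde O(m^{1/3})\,\mathrm{poly}(1/\varepsilon)$ linear systems suffice. Ene and Vladu (2019) obtained $\widetilde O(m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$, and Carmon et al. (2020) obtained $\widetilde O(m^{1/3}\varepsilon^{-2/3})$. Jambulapati et al. (2022) replaced $m$ by $n$, and Manoj and Patel (2025) treated maxima of Euclidean norms. The bound $m^{1/3}\varepsilon^{-2/3}$ is below $\sqrt m$ only when $\varepsilon>m^{-1/4}$.

We assume that each constraint defining $G$ either is a linear matrix inequality, or has a self-concordant barrier with parameter at most $\nu$. All four building blocks of Nesterov and Nemirovski (1998) are of this kind, with $\nu\le2$. In the computational model of Section 3.1, we replace (3) by

$$O(1)\,\nu^5\left(\frac{\vartheta a}{\varepsilon}\right)^{1/3}\ln^7\frac{2\vartheta a}{\varepsilon}, \tag{4}$$

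and likewise for the detection of infeasibility. For fixed $\nu$ this gains a power of $\vartheta$ whenever $a/\varepsilon\le\vartheta^s$, $s<1/2$.

To the best of our knowledge, (4) is new even for linear constraints. For $\ell_\infty$ regression it gives $\widetilde O((m/\varepsilon)^{1/3})$ linear systems. For example, when $n$ is proportional to $m$ and $\varepsilon=m^{-1/4}$, the best of the above bounds is $m^{1/2}$ and ours is $m^{5/12}$.

The result has three limitations. It is polynomial in $a/\varepsilon$, so (3) remains better at high accuracy. It gives no gain for an unstructured barrier. Finally, when $n$ is much smaller than $\vartheta$, the bounds in terms of $n$ may be better.

The method has two ingredients. The first is known: a suitably smoothed problem whose solution lies at Euclidean distance $R$ can be solved in $\widetilde O(R^{2/3})$ Newton steps (Carmon et al. (2020), Doikov (2023)). With one Euclidean structure for the whole run, $R^2$ can be of order $\vartheta(a/\varepsilon)^2$.

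The second ingredient is to renew this structure while moving along the surface. Seen from a center of the current domain, the relative changes of the slacks have $\ell_1$-norm $\widetilde O(\vartheta)$, and we keep their $\ell_\infty$-norm at $\widetilde O(a/\varepsilon)$. Hence $R^2=\widetilde O(\vartheta a/\varepsilon)$. A similar square-root dependence on asymmetry appears in the rounding results of Belloni and Freund (2008). We do not need true analytic centers for this. It suffices to have points with the above $\ell_1$ property, which we call *rough centers*, and these can themselves be computed by the accelerated scheme.

Section 2 introduces rough centers, and Section 3 constructs the smoothed functions. Section 4 estimates the cost of one long step along the surface. Section 5 contains the method and the proof of (4), and Section 6 gives applications.

## 2 Surfaces of rough centers: preliminaries

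### 2.1 Self-concordant functions and barriers

A $C^3$ convex function $\Psi$ on an open convex set $Q$ is *self-concordant* (s.-c.) if it tends to $\infty$ at the boundary of $Q$ and $|D^3\Psi[h,h,h]|\le2(D^2\Psi[h,h])^{3/2}$. It is a *$\vartheta$-self-concordant barrier* ($\vartheta$-s.-c.b., $\vartheta\ge1$) for $\operatorname{cl}Q$ if also $(D\Psi[h])^2\le\vartheta D^2\Psi[h,h]$. We use the following standard facts (Nesterov and Nemirovski (1994), Chapter 2).

**Proposition 2.1** *Let $\Psi$ be s.-c. on $Q$ with nondegenerate Hessian, and let $u\in Q$.*

(i) *If $z^T\Psi''(u)z<1$, then $u+z\in Q$. For any $z$, the function $q(s)=\Psi(u+sz)$ satisfies $q''(s)\ge r^2/(1+sr)^2$ for all $s\ge0$ in its domain, where $r=\sqrt{q''(0)}$.*

(ii) *The Legendre transformation $\Psi_*$ is s.-c. with nondegenerate Hessian, and $\Psi'$, $\Psi_*'$ are mutually inverse. A sum of s.-c. functions with intersecting domains is s.-c.*

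(iii) *Let $\Psi$ attain its minimum, and let $0<\lambda\le1/8$. The damped Newton method started at $u$ reaches a point with Newton decrement at most $\lambda$ in $O(1)\{\Psi(u)-\min\Psi+\ln\ln(1/\lambda)\}$ steps. At such a point $\Psi-\min\Psi\le\lambda^2$.*

(iv) *Let $\Psi$ be a $\vartheta$-s.-c.b. Then $\Psi'(u)^T(v-u)\le\vartheta$ for $v\in\operatorname{cl}Q$, the function $\exp\{-\Psi/\vartheta\}$ is concave, and $\operatorname{Dom}\Psi_*$ is invariant under multiplication by positive reals.*

### 2.2 Block structure and local norms

Our assumption on the domain is as follows.

**(A)** $G=\{x\mid B_i(x)\in H_i\ \forall i\}$ and $F(x)=\sum_i\Phi_i(B_i(x))$. Here the $B_i$ are affine mappings with linear parts $\pi_i$, $B_i(\widehat x)\in\operatorname{int}H_i$, and $\Phi_i$ is a $\vartheta_i$-s.-c.b. for $H_i$ with nondegenerate Hessian. Every block $i$ is of one of two types:

- a *matrix block*: $H_i$ is the cone of positive semidefinite matrices of size $\vartheta_i$, and $\Phi_i=-\ln\operatorname{Det}$;
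- a *small block*: $H_i$ and $\Phi_i$ are arbitrary, with $\vartheta_i\le\nu$.

We take $\vartheta=\lceil\sum_i\vartheta_i\rceil$ and may assume $1\le\nu\le\vartheta$.

Let $u\in\operatorname{int}H_i$ and $q\in\{1,2,\infty\}$. For a matrix block, $|z|_{u,q}$ denotes the $\ell_q$-norm of the eigenvalues of $u^{-1/2}zu^{-1/2}$. For a small block, $|z|_{u,q}=(z^T\Phi_i''(u)z)^{1/2}$ for all three values of $q$. In both cases

$$|z|_{u,2}^2=z^T\Phi_i''(u)z\le|z|_{u,1}|z|_{u,\infty}.$$

**Lemma 2.1** *Let $u\in\operatorname{int}H_i$.*

(i) *If $v\in H_i$, then $|v-u|_{u,1}\le4\vartheta_i-\Phi_i'(u)^T(v-u)$.*

(ii) *If $u\pm z\in H_i$, then $|z|_{u,\infty}\le4\nu$.*

(iii) *If $u'\in\theta u+(1-\theta)H_i$ with $0<\theta\le1$, then $|z|_{u',q}\le(4\nu/\theta)|z|_{u,q}$ for all $z$ and $q$.*

**Proof.** $1^0$. Consider a small block. Let $r=|v-u|_{u,1}$ and $\chi(s)=\Phi_i(u+s(v-u))$. By Proposition 2.1.(i) and (iv),

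$$r-2\le\frac{r^2}{2+r}\le\chi'(1/2)-\chi'(0)\le2\vartheta_i-\chi'(0),$$

which gives (i). For (ii), apply (i) to $v=u\pm z$, with the sign that makes $\Phi_i'(u)^T(v-u)\ge0$. For (iii), let $|z|_{u,q}\le1$. Then $u\pm z\in H_i$, so $u'\pm\theta z\in H_i$, and (ii) applies.

$2^0$. Consider a matrix block. The eigenvalues $\lambda_j$ of $u^{-1/2}(v-u)u^{-1/2}$ are at least $-1$, so $|\lambda_j|\le2+\lambda_j$. Their sum is $-\Phi_i'(u)^T(v-u)$, and (i) follows. In (ii), $-u\preceq z\preceq u$ gives the bound $1$. In (iii), $u'\succeq\theta u$. The two scaled versions of $z$ therefore differ by a congruence with $(u')^{-1/2}u^{1/2}$, whose squared spectral norm is at most $1/\theta$. ■

### 2.3 Surface of rough centers

Let $c_1=c$, $c_2=f$ and $c_3=d\equiv-F'(\widehat x)/\vartheta$. For $t\in(\mathbf R\cup\{+\infty\})^3$ with at most two finite entries, set

$$G_t=\{x\in G\mid c_j^Tx\le t_j,\ j=1,2,3\},\qquad\Delta_j(t,x)=t_j-c_j^Tx.$$

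As in Nesterov and Nemirovski (1998), each additional constraint gets the weight $\vartheta$. We represent it by the *artificial* matrix block $\Delta_j(t,x)I\succeq0$ of size $\vartheta$, omitted when $t_j=\infty$. The parameters of all blocks of $G_t$ then sum to at most $3\vartheta$.

Let $x\in\operatorname{int}G$ with all $\Delta_j(t,x)>0$. We write $|h|_{t,x,q}$ for the $\ell_q$-norm of the vector of the numbers $|\pi_ih|_{B_i(x),q}$, taken over all blocks of $G_t$, and we set

$$R_q(t,x)=\max_{y\in G_t}|y-x|_{t,x,q}.$$

Then

$$1\le R_2\le R_1,\qquad R_2^2\le R_1R_\infty. \tag{5}$$

We fix the quantities

$$\overline R=(C\vartheta)^5,\quad\Lambda=2\overline R^4,\quad\kappa=20\nu\ln\Lambda,\quad\beta=640\nu(1+\kappa)+2. \tag{6}$$

Here $C\ge3$ is an absolute constant so large that $32\nu\beta\vartheta\le\overline R$; it exists because $\nu\le\vartheta$. With $L=\ln(2\vartheta)$, we have $\kappa\le O(1)\nu L$ and $\beta\le O(1)\nu^2L$.

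**Definition 2.1** The point $x$ is a *rough center* of $G_t$ if $R_1(t,x)\le\beta\vartheta$.

Let $|e|_x^*=(e^T[F''(x)]^{-1}e)^{1/2}$. If $x$ is a rough center and $y\in G_t$, then

$$|c_j^T(y-x)|\le\beta\Delta_j(t,x),\qquad|e^T(y-x)|\le\beta\vartheta|e|_x^*\quad\forall e. \tag{7}$$

The first inequality holds because the $j$-th artificial block contributes $\vartheta|c_j^T(y-x)|/\Delta_j$ to $|y-x|_{t,x,1}$. The second holds because $h^TF''(x)h\le|h|_{t,x,1}^2$.

## 3 Softened barriers

The corrector will minimize a function which is finite everywhere and allows each constraint to be violated by a logarithmic multiple of its current slack. This is in the spirit of the modified barriers of Polyak (1992).

### 3.1 Construction and basic assumption

Fix a block $i$ and a point $u\in\operatorname{int}H_i$. Choose affine coordinates in the space of the block in which $u=0$ and $|\cdot|_{u,2}$ is the standard Euclidean norm $|\cdot|$. Let $K$ and $\Phi$ denote $H_i$ and $\Phi_i-\Phi_i(u)$ in these coordinates. For a matrix block we take $K=\{z\succeq-I\}$ and $\Phi(z)=-\ln\operatorname{Det}(I+z)$. Define

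$$g(z)=\max_s\{s^Tz-\Phi_*(s)-\omega(s)\}, \tag{8}$$

where $\omega$ and a second function $w$ are given by

$$\begin{array}{lll}\text{matrix block:}&\omega(s)=\frac12|s|^2,&w(z)=\operatorname{Tr}\exp\{-z\};\\[2pt] \text{small block:}&\omega(s)=-\ln(1-|s|^2),&w(z)=\exp\{g(z)-\vartheta_i\}.\end{array}$$

For a matrix block, $g$, $w$ and their derivatives are explicit in terms of the spectral decomposition of $z$. We work in exact arithmetic and make the following assumption.

**(B)** We can compute spectral decompositions in the matrix blocks. In each small block we know $\Phi_*$ with its derivatives and can solve (8).

By a *Newton step* we mean assembling and solving one $n\times n$ system with matrix $\sum_i\pi_i^TD_i\pi_i$, where $D_i$ is a positive definite operator in the space of block $i$. The usual Newton system has this form, with $D_i=\Phi_i''$. The single-block operations of (B) are performed $O(1)$ times per block and per Newton step, and they are not counted separately.

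### 3.2 Properties

We need the inequality

$$|D^3\phi(z)[e,e,e]|\le5|e|\,D^2\phi(z)[e,e]\quad\forall z,e, \tag{9}$$

of the type introduced by Bach (2010).

**Lemma 3.1**

(i) *The functions $g$ and $w$ are convex and $C^3$ on the whole space, and both satisfy (9).*

(ii) *We have $|g'(0)|^2\le\vartheta_i$, $g''\preceq I$, $w>0$, $|w'|\le w$ and $w''\preceq2wI$. Moreover, $w\le2\vartheta_i$ on $\frac12K$.*

(iii) *For every $z$ there is $p\in\operatorname{int}K$ with $g'(z)=\Phi'(p)$ and $\Phi'(p)^T(z-p)\ge0$. If $|z|\le\Lambda$ and $w(z)\le\Lambda$, then $z-p\in\kappa K$.*

**Proof.** $1^0$. By Proposition 2.1.(ii) and (iv), $\Phi_*+\omega$ has a nonempty domain and is s.-c. Its Hessian is $\succeq I$. Hence its Legendre transformation $g$ is finite everywhere, is s.-c., and has $g''\preceq I$. It follows that

$$|D^3g[e,e,e]|\le2(D^2g[e,e])^{3/2}\le2|e|D^2g[e,e].$$

The maximizer $s=g'(z)$ in (8) satisfies $z=\Phi_*'(s)+\omega'(s)$. Set $p=\Phi_*'(s)$. Then $s=\Phi'(p)$, and $z-p=\omega'(s)$ is a nonnegative multiple of $s$. This proves the first claim of (iii). It also gives $g(z)=\Phi(p)+\omega_*(z-p)$.

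$2^0$. Consider a small block. Here $|g'|<1$. Let $g_1,g_2,g_3$ be the first three derivatives of $g$ along a unit vector. The corresponding derivatives of $w$ are

$$wg_1,\qquad w(g_2+g_1^2),\qquad w(g_3+3g_1g_2+g_1^3).$$

Since $|g_1|\le1$, $0\le g_2\le1$ and $|g_3|\le2g_2$, the differential inequalities for $w$ follow.

Concavity of $\exp\{-\Phi/\vartheta_i\}$, together with $\Phi(0)=0$ and $|\Phi'(0)|\le\sqrt{\vartheta_i}$, gives

$$\Phi\le\vartheta_i\ln2\ \text{ on }\tfrac12K,\qquad\Phi(p)\ge-\nu\ln(1+|p|).$$

As $\omega\ge0$, we have $g\le\Phi$, and so $w\le1$ on $\frac12K$.

Now let $|z|\le\Lambda$, $w(z)\le\Lambda$ and $\xi=|z-p|$. Taking a vector of norm $1/2$ in the definition of $\omega_*$, we get $\omega_*(z-p)\ge\xi/2-1$. Since $\nu\le\Lambda$,

$$\frac\xi2-1\le g(z)-\Phi(p)\le\nu+\ln\Lambda+\nu\ln(5\Lambda+\xi)\le\nu+\ln\Lambda+\nu\ln(5\Lambda)+\frac\xi5.$$

Thus $\xi\le\kappa$. The set $K$ contains the unit ball, so $z-p\in\kappa K$.

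$3^0$. Consider a matrix block. Here $z=p-(I+p)^{-1}$, so an eigenvalue $\lambda$ of $p$ corresponds to the eigenvalue $\zeta=\lambda-(1+\lambda)^{-1}$ of $z$. For $z=0$ all $\lambda$ are positive, whence $|g'(0)|^2\le\vartheta_i$.

If $w(z)\le\Lambda$, then $\zeta\ge-\ln\Lambda$. We have $\zeta-\lambda\ge-1$ when $\lambda\ge0$, and $\zeta-\lambda\ge-\ln\Lambda$ when $\lambda<0$. Therefore $z-p\succeq-\kappa I$, that is, $z-p\in\kappa K$. The bounds $|w'|\le w$, and $w\le2\vartheta_i$ on $\frac12K$, are clear.

It remains to estimate $D^2w$ and $D^3w$. Inequality (9) for $w$ follows from the theorem of Stahl (2013), but we give a direct argument. Let $Y=\exp\{-z\}$ and $k(s)=\operatorname{Tr}(Y^seY^{1-s}e)$. In an eigenbasis of $Y$ we see that $0\le k(s)\le w|e|^2$ for $s\in[0,1]$. By Duhamel's formula,

$$D^2w[e,e]=\int_0^1k(s)\,ds,\qquad D^3w[e,e,e]=-2\int\operatorname{Tr}(eY^{s_1}eY^{s_2}eY^{s_3})\,ds_1ds_3,$$

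where the second integral is over $s_j\ge0$, $s_1+s_2+s_3=1$. In particular, $0\preceq w''\preceq wI$.

The last integrand is invariant under cyclic permutations of the $s_j$. We may therefore take three times the integral over the region where $s_2$ is the largest, and there $s_1,s_3\le1/2$. Splitting $Y^{s_2}=Y^{1/2-s_1}Y^{1/2-s_3}$, we bound the absolute value of the integrand by

$$|e|\cdot|Y^{s_1}eY^{1/2-s_1}|\cdot|Y^{1/2-s_3}eY^{s_3}|=|e|\sqrt{k(2s_1)k(2s_3)}.$$

By the Cauchy inequality,

$$|D^3w[e,e,e]|\le6|e|\Big(\int_0^{1/2}\sqrt{k(2s)}\,ds\Big)^2\le\frac32|e|\,D^2w[e,e].\qquad\blacksquare$$

## 4 Main results on tracing the surface

### 4.1 Accelerated minimization

**Lemma 4.1** *Let $\phi$ be a positive convex $C^3$ function on a Euclidean space which satisfies (9) and $|\phi'|\le2\phi$. Suppose that we are given $\eta\in(0,1/2]$ and $\rho\ge1$ such that $\phi$ has a minimizer of norm at most $\rho$. Then we can find $h$ with $\phi(h)-\min\phi\le\eta\phi(0)$ by solving at most*

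$$O(1)\rho^{2/3}\ln^3(2\rho/\eta) \tag{10}$$

*linear systems with matrices of the form $I+\alpha\phi''(\cdot)$, $\alpha>0$.*

The exponent $2/3$ is due to Carmon et al. (2020). The scheme we use is the contracting proximal method of Doikov and Nesterov (2020), tuned as in Doikov (2023). The known bounds on the number of linear systems control the variation of the entire Hessian, whereas (9) controls it only in the direction of motion. For this reason a proof is included in the Appendix.

### 4.2 The corrector

**Proposition 4.1** *Given $(t,x)$ with $R_2(t,x)\le\overline R$, we can find $x^+$ with $R_1(t,x^+)\le(\beta-2)\vartheta$ in*

$$O(1)\,(\kappa R_2(t,x))^{2/3}L^3$$

*Newton steps. The value of $R_2(t,x)$ need not be known.*

**Proof.** $1^0$. Normalize each block of $G_t$ at $u=B_i(x)$ as in Section 3.1, obtaining $K_i,\Phi_i,g_i,w_i$. Write $\pi_i$ in these coordinates, and equip $\mathbf R^n$ with the Euclidean norm $|h|=|h|_{t,x,2}$. Then $|h|^2=\sum_i|\pi_ih|^2$. Let

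$$S(h)=\sum_i[g_i(\pi_ih)-g_i(0)],\qquad W(h)=\sum_iw_i(\pi_ih),$$

$$\phi(h)=\overline R^4+\frac{|h|^2}{2\overline R^2}+S(h)+W(h).$$

By Lemma 3.1, $\phi$ is strongly convex and satisfies (9). The same lemma gives $|S'(0)|\le\sqrt{3\vartheta}\le\overline R$, $S''\preceq I$, $|W'|\le W$ and $W''\preceq2WI$. From $S(h)\ge-\overline R|h|$ and $\overline R\ge3$ we get the first of the inequalities

$$\phi(h)\ge\overline R+|h|+W(h),\qquad|\phi'|\le2\phi,\qquad\phi''\preceq2\phi I, \tag{11}$$

and the other two follow from it. Also, $\phi(0)\le\overline R^4+6\vartheta\le\Lambda-1$.

$2^0$. Let $\phi(h)\le\Lambda$. Set $z_i=\pi_ih$, and let $p_i$ be the points given by Lemma 3.1.(iii). By (11), $|z_i|\le\Lambda$ and $w_i(z_i)\le\Lambda$, so $z_i-p_i\in\kappa K_i$. With $\theta=1/(1+\kappa)$ this reads

$$\theta z_i\in\theta p_i+(1-\theta)K_i. \tag{12}$$

Thus $x+\theta h$ satisfies all constraints of $G_t$ strictly, and so $|h|\le(1+\kappa)R_2(t,x)$. In particular, the minimizer of $\phi$ obeys this bound.

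$3^0$. We next find $h$ such that

$$\phi(h)\le\Lambda,\qquad|\phi'(h)|\le\frac1{2\Lambda}. \tag{13}$$

By (11), $\phi$ grows by a factor less than $3$ over a distance of $1/2$. A step of length $s\le1/2$ against the gradient therefore decreases $\phi$ by at least $s|\phi'|-3\phi s^2$. Taking $s=|\phi'|/(6\phi)\le1/3$, we get

$$|\phi'|^2\le12\phi\,(\phi-\min\phi).$$

Consequently, every $h$ with $\phi(h)-\min\phi\le\Lambda^{-5}\phi(0)$ satisfies (13).

Run the method of Lemma 4.1 with $\eta=\Lambda^{-5}$ and $\rho=1,2,4,\dots$. Abandon a run when it exceeds the bound (10), and stop as soon as the result of a run satisfies (13). By $2^0$, this happens with $\rho\le2(1+\kappa)R_2(t,x)$. Each linear system is a Newton step in the sense of Section 3.1, and their total number is as claimed.

$4^0$. Set $x^+=x+\theta h$, where $h$ satisfies (13). Let $y\in G_t$ and $k=(y-x)/2$. Then $\pi_ik\in\frac12K_i$ and $|k-h|\le2\Lambda$, so $\phi'(h)^T(k-h)\ge-1$.

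The function $P=W+|\cdot|^2/(2\overline R^2)$ is convex and nonnegative. Hence

$$P'(h)^T(k-h)\le P(k)\le6\vartheta+1,$$

and therefore

$$-\sum_i\Phi_i'(p_i)^T(\pi_ik-z_i)=-S'(h)^T(k-h)\le6\vartheta+2.$$

Since $\Phi_i'(p_i)^T(z_i-p_i)\ge0$, the bound remains true when $z_i$ is replaced by $p_i$. Lemma 2.1.(i) now gives

$$\sum_i|\pi_ik-p_i|_{p_i,1}\le12\vartheta+6\vartheta+2\le20\vartheta.$$

Apply this to $y$ and to $x^+\in G_t$. The triangle inequality yields $\sum_i|\pi_i(y-x^+)|_{p_i,1}\le80\vartheta$. Finally, (12) and Lemma 2.1.(iii) give

$$|y-x^+|_{t,x^+,1}\le320\nu(1+\kappa)\vartheta\le(\beta-2)\vartheta.\qquad\blacksquare$$

### 4.3 Long steps

Given a rough center $x$ of $G_t$, we update $(t,x)$ as follows.

**Updating Scheme:**

1. Obtain $t^+$ from $t$ by changing one finite entry $t_j$, either to $t_j+\Delta_j(t,x)$ (*relaxing* $t_j$) or to $t_j-\Delta_j(t,x)/2$ (*tightening* $t_j$).

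2. [retraction] Set $\widetilde x=(1-\delta)x+\delta\widehat x$, where $\delta$ is the largest number in $(0,1/2]$ such that, for all $l$ with $t_l^+<\infty$,
$$\delta\,c_l^T(\widehat x-x)\le\tfrac12\Delta_l(t^+,x). \tag{14}$$

3. [corrector] Obtain $x^+$ by applying Proposition 4.1 to $(t^+,\widetilde x)$.

**Theorem 4.1** *The scheme is well defined and gives $R_1(t^+,x^+)\le(\beta-2)\vartheta$. If $\delta\ge\epsilon/(4+4\beta)$ for some $\epsilon\in(0,1]$, then it takes at most*

$$O(1)\,\nu^3(\vartheta a/\epsilon)^{1/3}L^{13/3} \tag{15}$$

*Newton steps.*

**Proof.** $1^0$. When we relax a parameter, $G_{t^+}-x\subset2(G_t-x)$ and the local norms at $x$ do not increase. When we tighten one, the domain shrinks and the norms at most double. In both cases $R_1(t^+,x)\le2\beta\vartheta$.

By (14), passing from $x$ to $\widetilde x$ keeps at least half of each artificial slack, so the norms of the artificial blocks at most double. By Lemma 2.1.(iii) with $\theta=1-\delta$, the norms of the other blocks grow by a factor of at most $8\nu$. Since $\widetilde x\in G_{t^+}$,

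$$R_1(t^+,\widetilde x)\le8\nu\cdot2R_1(t^+,x)\le32\nu\beta\vartheta\le\overline R. \tag{16}$$

In view of (5), Proposition 4.1 is applicable.

$2^0$. Let $y\in G_{t^+}$, and let $i$ be a block of $G$. By (2) and Lemma 2.1.(ii), $|\pi_i(y-\widehat x)|_{B_i(\widehat x),\infty}\le4\nu a$, and the same holds with $\widetilde x$ in place of $y$. Lemma 2.1.(iii), with $u=B_i(\widehat x)$ and $\theta=\delta$, gives

$$|\pi_i(y-\widetilde x)|_{B_i(\widetilde x),\infty}\le32\nu^2a/\delta.$$

For an artificial block, the $\infty$-norm equals the $1$-norm divided by $\vartheta$, so it is at most $32\nu\beta$ by (16). Thus $R_\infty(t^+,\widetilde x)\le O(1)\nu^2\beta a/\epsilon$. Combining this with (5) and (16), we obtain

$$\kappa^2R_2^2(t^+,\widetilde x)\le O(1)\kappa^2\nu^3\beta^2\,\frac{\vartheta a}\epsilon\le O(1)\nu^9L^4\,\frac{\vartheta a}\epsilon.$$

Proposition 4.1 now yields (15). ■

## 5 Solving convex programs via rough centers

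### 5.1 The algorithm

The input is $\widehat x$ and $\varepsilon\in(0,1)$. The quantities $a$, $\mathrm V_G(c)$, $\mathrm V_G(f)$ and $c^*$ need not be known. The redundancy and infeasibility tests below are adapted from Nesterov and Nemirovski (1998).

"Relax" and "tighten" mean one application of the Updating Scheme, and $\Delta_j$ stands for $\Delta_j(t,x)$. To *insert* $t_j$ means to replace $t_j=\infty$ with $t_j=c_j^Tx+\beta\vartheta|c_j|_x^*$.

**Stage 1** [centering]. Set $x=\widehat x$ and $t=(\infty,\infty,d^T\widehat x+1)$. Relax $t_3$ as long as $\Delta_3\le\beta\vartheta|d|_x^*$. Then set $t_3=\infty$.

**Stage 2** [feasibility; omitted if $f=0$]. Insert $t_2$, and repeat the following:

- if $f^Tx>\beta\Delta_2$, declare (1) infeasible and terminate;
- otherwise, if $t_2\le\varepsilon f^T\widehat x$, go to Stage 3;
- otherwise, tighten $t_2$.

**Stage 3** [optimization; if $c=0$, return $x$ at once]. Insert $t_1$. Tighten $t_1$ until one of the conditions

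$$\beta\Delta_1\le\varepsilon\max\{c^T(\widehat x-x),\,|c|_{\widehat x}^*\}, \tag{17}$$

$$f\ne0\quad\text{and}\quad f^Tx>\beta\Delta_2 \tag{18}$$

holds. Then return $x$.

### 5.2 Complexity

Let $\mathcal N(\epsilon)=\nu^5(\vartheta a/\epsilon)^{1/3}\ln^7(2\vartheta a/\epsilon)$.

**Theorem 5.1** *Let $G$ be bounded, let $f^*\ge0$, and assume (A) and (B). Then the method terminates after at most $O(1)\mathcal N(\varepsilon)$ Newton steps.*

(i) *If (1) is feasible, the method does not declare it infeasible, and it returns an $\varepsilon$-solution.*

(ii) *If (1) is infeasible and $\varepsilon\le\varepsilon_*=f^*/(\mathrm V_G(f)+f^*)$, the method declares infeasibility after at most $O(1)\mathcal N(\varepsilon_*)$ Newton steps.*

**Proof.** $1^0$. For every vector $e$ and every $x\in\operatorname{int}G$,

$$|e|_x^*\le\mathrm V_G(e),\qquad\mathrm V_G(e)\le(1+a)\big(e^T\widehat x-\min_{y\in G}e^Ty\big),\qquad\mathrm V_G(e)\le8\vartheta a|e|_{\widehat x}^*. \tag{19}$$

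The first inequality follows from Proposition 2.1.(i), and the second from (2). For the third, sum Lemma 2.1.(i) over the blocks of $G$. This shows that $\widehat x\pm h\in G$ implies $h^TF''(\widehat x)h\le16\vartheta^2$, and we apply it to $h=(y-\widehat x)/a$, $y\in G$. Below we also use that $\ln\beta\le O(1)L$.

$2^0$. We check that $x$ is always a rough center. At the start, the barrier $F-\vartheta\ln\Delta_3$ has zero gradient at $\widehat x$, so Lemma 2.1.(i) gives $R_1\le8\vartheta$. After each update, $R_1\le(\beta-2)\vartheta$.

When Stage 1 ends, (7) shows that $d^Ty<t_3$ on all of $G_t$. By convexity $G_t=G$, so dropping the constraint does not increase $R_1$. Again by (7), an insertion leaves the domain unchanged and adds at most $\vartheta$ to $R_1$. There are at most two insertions, so $R_1\le\beta\vartheta$ throughout.

$3^0$. Consider Stage 1. Here $\widehat x\in G_t$, so (14) holds with $\delta=1/2$. By (7), $\Delta_3\ge(t_3-d^T\widehat x)/(1+\beta)$. Each update therefore multiplies $t_3-d^T\widehat x$, which is initially $1$, by at least $1+1/(1+\beta)$.

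Proposition 2.1.(iv) gives $d^T(\widehat x-y)\le1$ on $G$. By (19), $|d|_x^*\le1+a$. Hence the stage ends after $O(1)\beta\ln(2\vartheta a)$ updates.

$4^0$. Consider Stage 2. Since $f\neq0$ and $f^*\ge0$, we have $f^T\widehat x>0$. The domain $G_t$ contains the minimizers of $f^Ty$ on $G$. By (7), $f^*\ge f^Tx-\beta\Delta_2$, so a declaration of infeasibility is always correct.

Let $\epsilon=\max\{\varepsilon,f^*/f^T\widehat x\}\le1$. Whenever $t_2$ is about to be tightened,

$$\Delta_2\ge\frac{t_2}{1+\beta},\qquad t_2>\epsilon f^T\widehat x. \tag{20}$$

As $f^T(\widehat x-x)\le f^T\widehat x$, it follows that $\delta\ge\epsilon/(4+4\beta)$. It also follows that the update multiplies $t_2$ by at most $1-1/(2+2\beta)$. By (19), the initial value of $t_2$ is at most $O(1)\beta\vartheta a\,f^T\widehat x$. Thus the stage has at most $O(1)\beta\ln(2\vartheta a/\epsilon)$ updates.

Initially $t_2\ge f^T\widehat x$, and an update reduces $t_2$ by at most a half. If Stage 3 is entered, we therefore have

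$$\tfrac12\varepsilon f^T\widehat x\le t_2\le\varepsilon f^T\widehat x. \tag{21}$$

$5^0$. Consider Stage 3. Whenever $t_1$ is about to be tightened, both (17) and (18) fail. Hence $\Delta_1>\varepsilon c^T(\widehat x-x)/\beta$. If $f\neq0$, then also $\Delta_2\ge\varepsilon f^T\widehat x/(2+2\beta)$ by (21). It follows that $\delta\ge\varepsilon/(4+4\beta)$.

Let $\Gamma=t_1-\min\{c^Ty\mid y\in G,\ f^Ty\le t_2\}$. By (7), $\Delta_1\le\Gamma\le(1+\beta)\Delta_1$, so each update multiplies $\Gamma$ by at most $1-1/(2+2\beta)$. Initially, by (19),

$$\Gamma\le(1+\beta\vartheta)\mathrm V_G(c)\le O(1)\beta\vartheta^2a\,|c|_{\widehat x}^*,$$

while $\Gamma>\varepsilon|c|_{\widehat x}^*/\beta$ as long as (17) fails. Thus the stage has at most $O(1)\beta\ln(2\vartheta a/\varepsilon)$ updates.

$6^0$. Multiply the numbers of updates in $3^0$–$5^0$ by the bound (15), and recall that $\beta\le O(1)\nu^2L$. The result is at most $O(1)\mathcal N(\varepsilon)$. The tests and insertions add only $O(1)$ linear systems each.

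$7^0$. Let (1) be feasible, with optimal solution $x^*$. By $4^0$ the method returns a point $x$. Since $f^*=0$, (21) gives $f^Tx\le\varepsilon\mathrm V_G(f)$.

The bound on the objective is trivial if $c=0$. If $t_1<c^*$ at termination, then $c^Tx<c^*$. Otherwise $x^*\in G_t$. In this case (7) excludes (18), so (17) holds, and by (7) and (19),

$$c^Tx-c^*\le\beta\Delta_1\le\varepsilon\mathrm V_G(c).$$

This proves (i).

Under the premise of (ii), throughout Stage 2 we have $t_2>f^*\ge\varepsilon_*f^T\widehat x\ge\varepsilon f^T\widehat x$. The stage must therefore end by declaring infeasibility. Moreover, $\epsilon\ge\varepsilon_*$ in $4^0$, so the first two stages take at most $O(1)\mathcal N(\varepsilon_*)$ Newton steps. ■

**Remark 5.1** The accuracy need not be given in advance. Run the method with $\varepsilon=1/2,1/4,\dots$ and keep the latest answer. The costs are dominated by a geometric progression. Hence, for a feasible problem and every $\varepsilon$, the current answer is an $\varepsilon$-solution from step $O(1)\mathcal N(\varepsilon)$ on. Every infeasible problem is recognized within $O(1)\mathcal N(\varepsilon_*)$ steps.

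**Remark 5.2** For a given $\varepsilon$, alternate our Newton steps with those of Nesterov and Nemirovski (1998), and use their iterate until our method terminates. This gives the smaller of (3) and (4).

## 6 Application examples

### 6.1 Admissible constraints

Assumption (A) is preserved under intersections and under affine substitutions whose image meets the interior of the domain. We may therefore combine the following constraints freely.

1. *Linear inequalities* are matrix blocks of size $1$. All functions of Section 3 are given by explicit formulas.

2. *Convex quadratic and second-order cone constraints* are small blocks with $\vartheta_i=2$, whatever their dimension. After an automorphism of the cone, $u$ lies on its axis. By rotational symmetry, (8) is then a problem in two variables.

3. *Exponential constraints* $\tau\ge\exp\{\xi\}$, which arise in Geometric Programming, are small blocks with the 2-s.-c.b. $-\ln(\ln\tau-\xi)-\ln\tau$. Again (8) is a problem in two variables.

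4. *Linear matrix inequalities* are matrix blocks. Their size enters $\vartheta$ but not $\nu$.

For all such problems, the bound of Theorem 5.1 is $\widetilde O((\vartheta a/\varepsilon)^{1/3})$.

### 6.2 Approximation in the uniform and spectral norms

Let $M(x)=M_0+\sum_jx_jM_j$, where the matrices are symmetric of size $m$ and $M_1,\dots,M_n$ are linearly independent. Let $\mathrm{Opt}=\min_x\|M(x)\|$, with the spectral norm. Diagonal matrices give $\ell_\infty$ regression with $m$ rows.

**Corollary 6.1** *For $\varepsilon\in(0,1)$, a point with $\|M(x)\|\le(1+\varepsilon)\mathrm{Opt}$ can be found in $O(1)(m/\varepsilon)^{1/3}\ln^8(2m/\varepsilon)$ Newton steps.*

**Proof.** Given $x_0$ with $U=\|M(x_0)\|>0$, we minimize $\tau$ over

$$G=\{(x,\tau)\mid\tau I\pm M(x)\succeq0,\ \tau\le3U\},$$

starting from $(x_0,2U)$. Here $\vartheta=2m+1$ and $\nu=1$. All slacks are $\succeq UI$ at the starting point and $\preceq6UI$ on $G$, so $a\le5$. The variation of the objective is at most $3U$. Theorem 5.1 with accuracy $\epsilon$ thus gives a point with $\|M(x)\|\le\mathrm{Opt}+3\epsilon U$.

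The least squares solution has $U\le\sqrt m\,\mathrm{Opt}$. After $O(1)\ln(2m)$ runs with $\epsilon=1/12$ we have $U\le2\,\mathrm{Opt}$. A last run with $\epsilon=\varepsilon/6$ completes the proof. ■

For $\ell_\infty$ regression with data matrix $A$, a Newton step reduces to $O(1)$ systems with a matrix $A^TDA$, where $D$ is positive diagonal. This is the unit of cost in the papers on regression cited in the Introduction. Up to logarithms, the bound of Corollary 6.1 is smaller than both $n^{1/3}\varepsilon^{-2/3}$ and $\sqrt n$ whenever $m/n<\min\{1/\varepsilon,\ \varepsilon\sqrt n\}$.

## 7 Appendix. Proof of Lemma 4.1

$1^0$. Let $h^*$ be a minimizer with $|h^*|\le\rho$, and let $\phi^*=\phi(h^*)$. Set $\ell=\ln(2\rho/\eta)$ and $\gamma=\rho^{-2/3}/2$. Let $N$ be the least integer with $(1-\gamma)^N\le\eta/5$, so that $N\le O(1)\ell/\gamma$. Put

$$\xi=\frac1{N\rho},\qquad A_k=\frac{\rho^2}{(1-\gamma)^k\phi(0)}.$$

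Start from $h_0=v_0=0$. For $k=0,\dots,N-1$, let

$$\chi(v)=A_{k+1}\big[\phi((1-\gamma)h_k+\gamma v)-\phi^*\big],\qquad\psi_\tau(v)=\tau\chi(v)+\tfrac12|v-v_k|^2.$$

We find $v_{k+1}$ with $\psi_1(v_{k+1})-\min\psi_1\le\xi^2/2$, and set $h_{k+1}=(1-\gamma)h_k+\gamma v_{k+1}$. The unknown $\phi^*$ enters only as an additive constant.

Let $v(\tau)$ be the minimizer of $\psi_\tau$, and let $r(\tau)=|v(\tau)-v_k|$. The function $r$ is nondecreasing. Write $r_k=r(1)$.

$2^0$. Let $U_k=A_k(\phi(h_k)-\phi^*)+\frac12|h^*-v_k|^2$. By convexity of $\phi$ and strong convexity of $\psi_1$,

$$U_k\ge\psi_1(h^*)\ge\psi_1(v(1))+\tfrac12|h^*-v(1)|^2,\qquad|v_{k+1}-v(1)|\le\xi. \tag{22}$$

Since $\psi_1\ge0$, we have $|h^*-v(1)|\le\sqrt{2U_k}$. Consequently,

$$U_{k+1}+\tfrac12|v_{k+1}-v_k|^2\le U_k+\xi\sqrt{2U_k}+\xi^2\le(\sqrt{U_k}+\xi)^2.$$

As $U_0\le\frac32\rho^2$ and $N\xi\le\rho$, this implies

$$U_k\le5\rho^2\quad(k\le N),\qquad\sum_kr_k^2\le O(1)\rho^2. \tag{23}$$

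In particular, $\phi(h_N)-\phi^*\le5\rho^2/A_N\le\eta\phi(0)$, so $h_N$ is the required point.

$3^0$. It remains to compute $v_{k+1}$. Let $\mu=5\gamma$. By (9) and $\psi_\tau''\succeq I$,

$$|D^3\psi_\tau[e,e,e]|\le\mu|e|D^2\psi_\tau[e,e]\le\mu(D^2\psi_\tau[e,e])^{3/2},$$

so $\mu^2\psi_\tau$ is s.-c.

Let $J\ge0$ be the least integer with $2^{-J}\mu|\chi'(v_k)|\le1$. Starting at $v_k$, we minimize $\mu^2\psi_\tau$ by the damped Newton method for $\tau=2^{-J},2^{1-J},\dots,1$ in turn. Each minimization starts from the result of the previous one and stops when the decrement is at most $\lambda=\min\{1/8,\mu\xi/2\}$. By Proposition 2.1.(iii), its result $v$ satisfies $\psi_\tau(v)-\min\psi_\tau\le\xi^2/2$, and hence $|v-v(\tau)|\le\xi$.

For the first value of $\tau$, strong convexity gives $\mu^2(\psi_\tau(v_k)-\min\psi_\tau)\le1/2$. For the later ones, the identity $\psi_{2\tau}=2\psi_\tau-\frac12|\cdot-v_k|^2$ gives

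$$\psi_{2\tau}(v)-\min\psi_{2\tau}\le\xi^2+\tfrac12\big(r^2(2\tau)-|v-v_k|^2\big)\le\tfrac12\big(r^2(2\tau)-r^2(\tau)\big)+\xi^2+\xi r_k.$$

The first term on the right telescopes. By (23), $\mu^2(\xi^2+\xi r_k)\le O(1)$, and clearly $\ln\ln(1/\lambda)\le O(1)\ell$. Proposition 2.1.(iii) therefore bounds the number of linear systems at iteration $k$ by

$$O(1)\{\gamma^2r_k^2+(J+1)\ell\}. \tag{24}$$

$4^0$. The function $\ln\phi$ is Lipschitz with constant $2$, and $\gamma\le1/2$. Using (22) and (23), we get

$$|\chi'(v_k)|\le A_{k+1}\phi((1-\gamma)h_k+\gamma v_k)\le\exp\{2\gamma r_k\}\,(U_k+A_{k+1}\phi^*)\le15\exp\{2\gamma r_k\}\,\frac{\rho^2}\eta.$$

Hence $J\le O(1)(\gamma r_k+\ell)\le O(1)(\gamma^2r_k^2+\ell)$. Summing (24) over $k$ and using (23), we find that the total number of linear systems is at most

$$O(1)(\gamma^2\rho^2\ell+N\ell^2)\le O(1)\rho^{2/3}\ell^3.\qquad\blacksquare$$

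## References

Allamigeon, X., D. Dadush, G. Loho, B. Natura, L. A. Végh (2025). Interior point methods are not worse than simplex. *SIAM J. Comput.*; arXiv:2206.08810.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* **4** 384-414.

Belloni, A., R. M. Freund (2008). On the symmetry function of a convex set. *Math. Progr.* **111** 57-93.

Carmon, Y., A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian (2020). Acceleration with a ball optimization oracle. *Proc. NeurIPS 2020*.

Chin, H. H., A. Mądry, G. L. Miller, R. Peng (2013). Runtime guarantees for regression problems. *Proc. ITCS 2013*.

Christiano, P., J. A. Kelner, A. Mądry, D. A. Spielman, S.-H. Teng (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proc. STOC 2011*.

Doikov, N. (2023). Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.

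Doikov, N., Yu. Nesterov (2020). Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.* **30** 3146-3169.

Ene, A., A. Vladu (2019). Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *Proc. ICML 2019*.

Jambulapati, A., Y. P. Liu, A. Sidford (2022). Improved iteration complexities for overconstrained $p$-norm regression. *Proc. STOC 2022*.

Karimi, M., L. Tunçel (2020). Primal-dual interior-point methods for domain-driven formulations. *Math. Oper. Res.* **45**; arXiv:1804.06925.

Kathuria, T., Y. P. Liu, A. Sidford (2020). Unit capacity maxflow in almost $O(m^{4/3})$ time. *Proc. FOCS 2020*.

Lee, Y. T., A. Sidford (2019). Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033.

Manoj, N. S., K. K. Patel (2025). Distributionally robust linear regression with block Lewis weights. Preprint.

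Nesterov, Yu., A. Nemirovski (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia.

Nesterov, Yu., A. Nemirovski (1998). Multi-parameter surfaces of analytic centers and long-step surface-following interior point methods. *Math. Oper. Res.* **23** 1-38.

Polyak, R. (1992). Modified barrier functions (theory and methods). *Math. Progr.* **54** 177-222.

Song, Z., R. Zhang (2026). A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

Stahl, H. R. (2013). Proof of the BMV conjecture. *Acta Math.* **211** 255-290.

Vladu, A. (2025). Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. *Proc. STOC 2025*.
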